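# The Multi-Letter Gain in Linear Information Coupling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear information coupling treats the K-L divergence as a quadratic form near an i.i.d. input. The best ratio $I(U;Y^n)/I(U;X^n)$ is then the squared maximal correlation $\sigma^2$, for every $n$. We determine the true ratio when $n$ may grow as the neighborhood shrinks. Consider a finite source–channel pair with $\sigma<1$ and strong data processing constant $s$. Require every conditional input distribution to be within Rényi divergence $\delta$, of order $\alpha\in[1,\infty)$, of the i.i.d. input. As $\delta\to0$, the best ratio over all blocklengths tends to
$$\max\{\sigma^2,\ 1-\alpha(1-s)\}.$$
This can be arbitrarily close to $1$ while $\sigma^2$ is arbitrarily close to $0$. When there is a gain, removing it requires $\delta$ to be exponentially small in $n$, and we find the exact exponent. The same formula solves the original problem for a prescribed message distribution, with $\alpha$ replaced by the limit of $\log\delta/\log\min_uP_U(u)$, provided this limit exceeds one. Here $\delta$ is the vanishing information budget. We also solve both problems for a common message to any fixed number of receivers, each with maximal correlation below one.

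## I. Introduction

A single-letter solution of an information theory problem must account for all blocklengths at once. Huang and Zheng [1] proposed to obtain such solutions by a local approximation. When the conditional distributions $P_{X^n|U=u}$ are close to an i.i.d. distribution, mutual informations become quadratic forms and the channel becomes a Kronecker power of a matrix. The best efficiency $I(U;Y^n)/I(U;X^n)$ is then a squared singular value $\sigma^2$, and product distributions attain it. Their argument extends to broadcast channels.

Two things are known about the accuracy of this method. Anantharam, Gohari, Kamath and Nair [3] showed that a small value of $I(U;X)$ is not enough. A rare value of $U$ can have a conditional distribution far from $P_X$, and the efficiency then reaches the constant $s\ge\sigma^2$ of Ahlswede and Gács [4]. On the other hand, if every conditional distribution approaches $P_X$ on a fixed alphabet, the best efficiency does tend to $\sigma^2$; see Makur and Zheng [5, Theorem 7]. The extended version [2] of [1] imposes closeness explicitly, and takes the per-letter budget much smaller than $1/n$. Both $\sigma$ and $s$ tensorize [4], [6], so one might expect closeness to give $\sigma^2$ uniformly in $n$.

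In this paper we show that it does not, and we compute what it gives instead. A long block admits distributions that are close to the i.i.d. one, even in the weighted Euclidean norm of [1], but have a tall likelihood ratio on a very small set. We call them *spikes*. They can be far more efficient than any nearby product distribution. Our converse shows that singular vectors and spikes together are optimal, uniformly over the blocklength, when each receiver has maximal correlation below one. The linear algebra of [1] is unaffected; our results determine when it describes the mutual informations. In particular, we prove that it does so, after optimizing over all blocklengths, for every *fixed* message distribution.

Mixtures with a rare and distant component are a familiar device. Polyanskiy and Wu [7], for example, use them to rule out contraction over Gaussian channels. Our converse uses hypercontractivity [4] and a change of measure in the spirit of [8], [9]. Ratios of Rényi divergences, studied in [10], are a different subject: here the Rényi divergence only defines the neighborhood. To our knowledge, the formulas below and their converses are new.

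Section II states the problems and replaces the quadratic approximation by an inequality that holds at all scales. Section III presents the point-to-point result and constructs the spikes. Section IV proves the general theorems for broadcast channels.

## II. The Local Approximation

All alphabets are finite and logarithms are natural. Fix a strictly positive distribution $P$ on $\mathcal X$, with $|\mathcal X|\ge2$, and memoryless channels $W_1,\dots,W_k$. We delete unused outputs, so that each $P_i=W_iP$ is strictly positive. Constants may depend on $P$ and the channels, but never on $n$. Unless indicated otherwise, expectations and norms are taken under $P^n$ or $P_i^n$.

For a distribution $Q$ on $\mathcal X^n$ with density $f=Q/P^n$, put
$$D(Q)=D(Q\|P^n),\qquad D_i(Q)=D(W_i^nQ\|P_i^n),\qquad \mathcal L_i(Q)=D(Q)-D_i(Q).$$
Let $T_if=\mathbb E[f(X^n)\mid Y_i^n]$ and $\varphi(v)=v\log v-v+1$. Then
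$$D(Q)=\mathbb E\varphi(f),\qquad D_i(Q)=\mathbb E\varphi(T_if).$$
The Rényi divergence is $D^{(\alpha)}(Q)=\frac1{\alpha-1}\log\mathbb Ef^\alpha$ for $\alpha>1$, and $D^{(1)}=D$. It satisfies $D\le D^{(\alpha)}$. Balls of order $2$ are exactly the balls of the weighted Euclidean norm in [1].

For a single letter, define
$$\sigma_i=\max_{\mathbb Ea=0,\ \mathbb Ea^2=1}\|T_ia\|_2,\qquad s_i=\sup_{Q\ne P}\frac{D_i(Q)}{D(Q)},\qquad s=\max_is_i.$$
The maximal correlation $\sigma_i$ is the second singular value of the divergence transition matrix of [1]. **We assume throughout that $\sigma_i<1$ for every $i$.** This holds, for instance, if all transition probabilities are positive.

We use two consequences of this assumption, due to Ahlswede and Gács [4]. First, $s<1$, so that
$$\mathcal L_i(Q)\ge(1-s)D(Q)\quad\text{for all }Q\text{ on }\mathcal X.\tag{1}$$
Second, there is $\nu\in(1,2)$ such that
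$$\|T_ib\|_2\le\|b\|_\nu\quad\text{for all }i,\ n\text{ and }b:\mathcal X^n\to\mathbb R.\tag{2}$$
We also use the variational inequality
$$\mathbb E_R\psi\le D(R\|M)+\log\mathbb E_Me^\psi.\tag{3}$$

Let $U\to X^n\to(Y_1^n,\dots,Y_k^n)$ with $X^n\sim P^n$. There are two ways to keep the conditional distributions close to $P^n$. The first is to require it:
$$\eta_n(\alpha,\delta)=\sup\left\{\frac{\min_iI(U;Y_i^n)}{I(U;X^n)}:\ I(U;X^n)>0,\ \ D^{(\alpha)}(P_{X^n|U=u})\le\delta\ \ \forall u\right\}.$$
The radius $\delta$ only limits the perturbations. Efficiency is measured against the true $I(U;X^n)$, which may be much smaller.

The second is to take the original problem of [1] and prescribe the message distribution:
$$F_n(P_U,\delta)=\max\Big\{\min_iI(U;Y_i^n):\ U\sim P_U,\ \ I(U;X^n)\le\delta\Big\}.$$
Here $U$ has at least two values, and $\pi=\min_uP_U(u)>0$. Each conditional distribution satisfies $D\le\delta/\pi$, so closeness is automatic when $\delta\ll\pi$.

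The local approximation is $\varphi(1+x)\approx x^2/2$. The following bound adds terms for moderate and large deviations of the density.

**Lemma 1.** *If $0<\tau\le\frac12$, $|x|\le\tau$, $1+x+y\ge0$ and $z\ge0$, then*
$$\varphi(1+x+y+z)\le(1+4\tau)\frac{x^2}2+\frac{3y^2}\tau+z\log^+z+2z.$$

*Proof.* We have
$$\varphi(1+x+y)=\varphi(1+x)+y\log(1+x)+(1+x)\,\varphi\Big(1+\frac y{1+x}\Big).$$
Since $\varphi''(v)=1/v$, the first term is at most $(1+2\tau)x^2/2$. The second is at most $2|xy|\le\tau x^2+y^2/\tau$. The third is at most $2y^2$, because $\varphi(1+t)\le t^2$.

By convexity, adding $z$ to the argument increases $\varphi$ by at most
$$z\log(2+z+|y|)\le z\log(2+z)+\frac{z|y|}{2+z}\le z\log^+z+z\log3+\frac{y^2}2+\frac z4.$$
Summing these bounds proves the lemma. ∎

## III. The Point to Point Channel

Let $k=1$ and $\sigma=\sigma_1$. The quadratic approximation predicts efficiency $\sigma^2$ in both problems. The exact answers are as follows.

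**Theorem 1.** *Suppose $\sigma<1$, and let $\alpha\in[1,\infty)$.*

*(a) We have*
$$\lim_{\delta\to0}\ \sup_n\eta_n(\alpha,\delta)=\max\{\sigma^2,\ 1-\alpha(1-s)\}.$$
*The sequence $\eta_n(\alpha,\delta_n)$ has the same limit whenever $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$.*

*(b) For $\gamma>0$, the sequence $\eta_n(\alpha,e^{-n\gamma})$ converges. Its limit equals $\sigma^2$ if $\gamma\ge\gamma^*$ and exceeds $\sigma^2$ if $\gamma<\gamma^*$, where*
$$\gamma^*=\max_{Q\text{ on }\mathcal X}\Big\{D(Q)-\frac{\alpha\,\mathcal L_1(Q)}{1-\sigma^2}\Big\}.$$

*(c) Along any sequence $(P_U,\delta)$ with $\delta\to0$ and $\log\delta/\log\pi\to\theta\in(1,\infty]$,*
$$\frac1\delta\sup_nF_n(P_U,\delta)\ \longrightarrow\ \max\{\sigma^2,\ 1-\theta(1-s)\}.$$
*For $\theta=\infty$, the right side means $\sigma^2$.*

We will deduce this from the broadcast theorems in Section IV. In the norm of [1], the limit in (a) is $\max\{\sigma^2,2s-1\}$.

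Product distributions cannot provide the gain. If a product distribution has $D\le\delta$, then so does each factor. Both $D$ and $D_1$ add over the factors, so its efficiency is at most $\sigma^2+o(1)$, uniformly in $n$.

The gain comes from replacing $P^n$ by $Q^n$ with a very small probability $p$. On sequences typical for $Q$, the density is then about $e^h$, where $h=nD(Q)-\log(1/p)$. The channel lowers this logarithmic height by $n\mathcal L_i(Q)$. The next lemma makes this precise, for any number of receivers.

**Lemma 2 (spikes).** *There are constants $C,N_0$ with the following property. Let $Q$ be a distribution on $\mathcal X$ with $N=nD(Q)\ge N_0$. Put $t=N^{2/3}$, take $h\in[0,N]$, and put $p=e^{h-N}$. There is a nonconstant function $g$ on $\mathcal X^n$ with*
$$\mathbb Eg=p,\qquad 0\le g\le e^{h+2t},$$
*such that the distribution $\widehat Q$ with density $1-p+g$ satisfies*
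$$D(\widehat Q)\le p\,(h+Ct),\qquad D_i(\widehat Q)\ge p\big([h-n\mathcal L_i(Q)]^+-Ct\big)\quad\text{for all }i.$$

*Proof.* The ratio $v\log^2v/\varphi(v)$ is bounded on bounded subsets of $[0,\infty)$. Hence the variance of $\log(Q/P)$ under $Q$ is $O(D(Q))$, uniformly in $Q$. The same holds for $\log(W_iQ/P_i)$ under $W_iQ$. Define
$$\mathcal T=\Big\{\Big|\log\frac{Q^n}{P^n}-N\Big|\le t\Big\},\qquad \mathcal T_i=\Big\{\log\frac{(W_iQ)^n}{P_i^n}\ge nD_i(Q)-t\Big\}.$$
By Chebyshev's inequality, these events have probability $1-O(N^{-1/3})$ under $Q^n$ and $(W_iQ)^n$, respectively.

Let $\widetilde Q=Q^n(\cdot\mid\mathcal T)$ and $g=p\widetilde Q/P^n$. For large $N$ we have $g\le2pe^{N+t}\le e^{h+2t}$. Also $P^n(\mathcal T)\le e^{t-N}<1$, so $g$ is nonconstant. Lemma 1 with $(x,y,z)=(0,-p,g)$ and $\tau=\frac12$ gives $D(\widehat Q)\le p(h+2t+8)$.

For the output, put $y=h-n\mathcal L_i(Q)-t$. The claim is trivial if $y\le0$, so let $0<y\le N$. We have
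$$(W_i^n\widehat Q)(\mathcal T_i)\ge p\big(1-O(N^{-1/3})\big),\qquad P_i^n(\mathcal T_i)\le e^{t-nD_i(Q)}=pe^{-y}.$$
Apply (3) with $\psi=y\mathbf 1_{\mathcal T_i}$. It gives
$$D_i(\widehat Q)\ge py\big(1-O(N^{-1/3})\big)-\log(1+p)\ge p\big(y-O(t)\big).\qquad∎$$

**Example.** Let $X$ and $Y$ be binary, with $P(1)=u$ and $W(1|1)=1$. Choose $W(1|0)$ so that $P_Y(1)=v\in(u,1)$. Computing the correlation coefficient, and taking $Q$ to be the point mass at $1$, gives
$$\sigma^2=\frac{u(1-v)}{v(1-u)},\qquad s\ge\frac{\log v}{\log u}.$$
The corresponding spike simply adds a small mass to the all-ones sequence.

For $u=1/16$ and $v=1/8$, we have $\sigma^2=7/15$, whereas the limiting efficiency in the norm of [1] is at least $1/2$. For $u=2^{-m^2}$ and $v=2^{m-m^2}$ with $m\ge2$, we have
$$\sigma^2<2^{-m},\qquad 1-\alpha(1-s)\ge1-\frac\alpha m.$$
Thus, for every finite $\alpha$, there are binary channels on which the quadratic approximation predicts that almost no information arrives, although almost all of it can.

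## IV. The General Broadcast Channel

With $k$ receivers, each perturbation has a vector of efficiencies. Quadratic perturbations and spikes give the following subsets of $[0,1]^k$:
$$\Lambda=\Big\{\big(\|T_ia\|_2^2\big)_{i\le k}:\ a:\mathcal X\to\mathbb R,\ \mathbb Ea=0,\ \mathbb Ea^2=1\Big\},$$
$$\Gamma(\alpha,\gamma)=\Big\{\Big(\Big[1-\frac{\alpha\,\mathcal L_i(Q)}{D(Q)-\gamma}\Big]^+\Big)_{i\le k}:\ Q\text{ on }\mathcal X,\ D(Q)>\gamma\Big\}.$$
Define the single-letter quantities
$$\lambda=\max_{r\in\operatorname{conv}\Lambda}\ \min_ir_i,\qquad \Psi(\alpha,\gamma)=\sup_{r\in\operatorname{conv}(\Lambda\cup\Gamma(\alpha,\gamma))}\ \min_ir_i.$$
The number $\lambda$ is the value of the quadratic common-message problem in [1]. By (1), $\Psi(\alpha,\gamma)=\lambda$ whenever $\alpha\ge1/(1-s)$ and $\gamma\ge0$. We therefore set $\Psi(\infty,\gamma)=\lambda$.

**Theorem 2.** *Suppose that all $\sigma_i<1$, and let $\alpha\in[1,\infty)$. Then*
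$$\lim_{\delta\to0}\ \sup_{n\ge1}\Big|\,\eta_n(\alpha,\delta)-\Psi\Big(\alpha,\frac1n\log\frac1\delta\Big)\Big|=0.$$

**Theorem 3.** *Suppose that all $\sigma_i<1$. Along any sequence $(P_U,\delta)$ with $\delta\to0$ and $\log\delta/\log\pi\to\theta\in(1,\infty]$,*
$$\frac1\delta\sup_nF_n(P_U,\delta)\ \longrightarrow\ \Psi(\theta,0).$$
*Every efficiency below this limit is achievable with $n=O(\log(1/\delta))$. If $n=o(\log(1/\delta))$, then $\limsup F_n(P_U,\delta)/\delta\le\lambda$.*

A fixed $P_U$ has $\theta=\infty$, so for a fixed message distribution no blocklength improves asymptotically on the value of [1].

*Proof of Theorem 1.* For $k=1$ we have $\Psi(\alpha,0)=\max\{\sigma^2,1-\alpha(1-s)\}$. For each $Q\ne P$, the expression in $\Gamma$ increases to its value at $\gamma=0$ as $\gamma\downarrow0$. Hence $\Psi(\alpha,\gamma)\uparrow\Psi(\alpha,0)$, and Theorem 2 gives (a). Next, $\Psi(\alpha,\gamma)>\sigma^2$ exactly when $(1-\sigma^2)(D(Q)-\gamma)>\alpha\mathcal L_1(Q)$ for some $Q$. This gives (b). Part (c) is Theorem 3. ∎

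### A. A converse that is uniform in the blocklength

For a probability vector $w$ on the receivers, put
$$\lambda_w=\max_{r\in\Lambda}\langle w,r\rangle,\qquad \mu_w=\sup_{r\in\Gamma(\alpha,\gamma)}\langle w,r\rangle,$$
with $\mu_w=0$ if $\Gamma(\alpha,\gamma)$ is empty. By the minimax theorem,
$$\Psi(\alpha,\gamma)=\min_w\max\{\lambda_w,\mu_w\}.\tag{4}$$

We will split a density into a small, a moderate and a tall part. The small part is handled by the Kronecker product argument of [1], which gives
$$\sum_iw_i\|T_ia\|_2^2\le\lambda_w\|a\|_2^2+(\mathbb Ea)^2\quad\text{for all }a:\mathcal X^n\to\mathbb R.\tag{5}$$
To see this, let $A_i$ be the single-letter operator $T_i^*T_i$. It satisfies $0\preceq A_i\preceq I$, and it preserves both the constants and the mean-zero functions. The $n$-fold tensor products of these two subspaces decompose $L^2(P^n)$ orthogonally. On a summand with a mean-zero factor, $A_i^{\otimes n}$ is dominated by $A_i$ acting on that factor alone. The weighted sum is therefore at most $\lambda_w$ there, which proves (5).

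For the tall part, we will condition on the set of receivers at which it remains tall. This conditioning alters the channel, so we need a single-letterization that tolerates the change. Only the marginal channels matter. We may thus use the joint distribution $M(x,y_1,\dots,y_k)=P(x)\prod_iW_i(y_i|x)$.

**Lemma 3.** *For each $\kappa\in(0,1)$ there is $K$ with the following property. Let $R\ll M^n$, and put $d=D(R\|M^n)$ and $\Delta=d-D(R_{X^n})$. There is a random distribution $\mathbf Q$ on $\mathcal X$ such that*
$$D(R_{X^n})\le n\,\mathbb ED(\mathbf Q),$$
$$D(R_{Y_i^n}\|P_i^n)\le d-(1-\kappa)\,n\,\mathbb E\mathcal L_i(\mathbf Q)+K\Delta\quad\text{for all }i.$$

*Proof.* First let $V\ll V'$ be distributions on the $i$th output alphabet. Put $v=V'/P_i$, and let $B$ be the largest reciprocal of an output probability, so that $v\le B$. For $t>0$, a comparison of second derivatives on $(0,B]$ gives
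$$\log\mathbb Ev^{1+t}\le\mathbb E\big[v^{1+t}-1-(1+t)(v-1)\big]\le t(1+t)B^t\,\mathbb E\varphi(v).$$
By (3), $t\,\mathbb E_V\log v\le D(V\|V')+\log\mathbb Ev^{1+t}$. Choose $t$ with $(1+t)B^t\le1+\kappa(1-s)$, and put $K=1+1/t$. Since $D(V\|P_i)=D(V\|V')+\mathbb E_V\log v$, we obtain
$$D(V\|P_i)\le\big(1+\kappa(1-s)\big)D(V'\|P_i)+KD(V\|V').$$
Taking $V'=W_iQ$ and using (1) yields
$$D(V\|P_i)\le D(Q)-(1-\kappa)\mathcal L_i(Q)+KD(V\|W_iQ).\tag{6}$$

Now let $Z_j$ consist of the input and all outputs at time $j$. Under $R$, let $R_j$ be the conditional distribution of $Z_j$ given $Z^{j-1}$. Denote its input marginal by $Q_j$ and its $i$th output marginal by $V_{ij}$. By data processing,
$$\Delta_j:=D(R_j\|M)-D(Q_j)=D\Big(R_j\,\Big\|\,Q_j\prod_iW_i\Big)\ge D(V_{ij}\|W_iQ_j).$$
The chain rule and convexity give
$$d=\sum_j\mathbb E_R[D(Q_j)+\Delta_j],\qquad D(R_{X^n})\le\sum_j\mathbb E_RD(Q_j),\qquad D(R_{Y_i^n}\|P_i^n)\le\sum_j\mathbb E_RD(V_{ij}\|P_i).$$
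In particular, $\sum_j\mathbb E_R\Delta_j\le\Delta$ and $\sum_j\mathbb E_RD(Q_j)\le d$. Apply (6) to each pair $(V_{ij},Q_j)$ and sum over $j$. The lemma follows with $\mathbf Q=Q_J$, where $J$ is an independent uniform time. ∎

**Lemma 4.** *For $\kappa\in(0,1)$ and $\alpha,A\ge1$, there is $C$ with the following property. For all $n$, $w$ and $\gamma\ge0$, every $g:\mathcal X^n\to\{0\}\cup[1,\infty)$ with $\mathbb Eg^\alpha\le Ae^{-n\gamma}$ satisfies*
$$\sum_iw_i\,\mathbb E[T_ig\log^+T_ig]\le(\mu_w+\kappa)\,\mathbb E[g\log g]+C\,\mathbb Eg.$$

*Proof.* We may assume $p=\mathbb Eg>0$. Let $\widetilde M=(g/p)M^n$, whose $i$th output marginal has density $T_ig/p$. For $S\subseteq\{1,\dots,k\}$, let $\Omega_S$ be the event that $T_ig(Y_i^n)>1$ exactly for $i\in S$, and put $q_S=\widetilde M(\Omega_S)$.

Fix $S$ with $q_S>0$, and put
$$R=\widetilde M(\cdot\mid\Omega_S),\qquad \ell=\log(1/q_S),\qquad h=\mathbb E_R\log g\ge0.$$
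Apply Lemma 3 to $R$. Its density is $g\mathbf 1_{\Omega_S}/(pq_S)$, so $d=h+\log(1/p)+\ell$. By (3), $D(R_{X^n})\ge\mathbb E_R\log(g/p)$, and hence $\Delta\le\ell$. Likewise, $D(R_{Y_i^n}\|P_i^n)\ge\mathbb E_R\log(T_ig/p)$. It follows that
$$\mathbb E_R\log T_ig\le h-(1-\kappa)\,n\,\mathbb E\mathcal L_i(\mathbf Q)+(K+1)\ell.\tag{7}$$
One more use of (3), with $\psi=\alpha\log g$, gives
$$\alpha h\le D(R_{X^n})+\log A-n\gamma\le n\,\mathbb E[D(\mathbf Q)-\gamma]+\log A.\tag{8}$$

Put $w(S)=\sum_{i\in S}w_i$ and $c=[w(S)-\mu_w]^+\le1$. Every $Q$ on $\mathcal X$ satisfies
$$\sum_{i\in S}w_i\mathcal L_i(Q)\ge\frac c\alpha\,(D(Q)-\gamma).\tag{9}$$
This is trivial if $c=0$ or $D(Q)\le\gamma$. Otherwise it follows from the definition of $\mu_w$.

Combining (7)–(9), we get
$$\begin{aligned}\sum_{i\in S}w_i\,\mathbb E_R\log T_ig&\le\big(w(S)-(1-\kappa)c\big)h+\log A+(K+1)\ell\\&\le(\mu_w+\kappa)h+\log A+(K+1)\ell.\end{aligned}$$
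Multiply by $pq_S$ and sum over $S$. The left side becomes $\sum_iw_i\mathbb E[T_ig\log^+T_ig]$, and the terms $pq_Sh$ sum to $\mathbb E[g\log g]$. Since $\sum_Sq_S\log(1/q_S)\le k\log2$, we can take $C=\log A+(K+1)k\log2$. ∎

We can now put the three parts together. Hypercontractivity shows that the moderate part contributes nothing to first order.

**Lemma 5.** *For $\kappa\in(0,1)$ and $\alpha,A\ge1$, there is $\epsilon_0>0$ with the following property. For any $n$, $w$ and $\gamma\ge0$, let $Q$ be a distribution on $\mathcal X^n$ with density $f$, such that*
$$D(Q)\le\epsilon_0,\qquad \mathbb E[f^\alpha\mathbf 1_{\{f>2\}}]\le Ae^{-n\gamma}.$$
*Then*
$$\sum_iw_iD_i(Q)\le\big(\max\{\lambda_w,\mu_w\}+\kappa\big)D(Q).$$

*Proof.* Put $\tau=\kappa/14$ and $D=D(Q)$, and let $H\ge3$. Write $f-1=a+b+g$, where
$$a=(f-1)\mathbf 1_{\{|f-1|\le\tau\}},\qquad g=(f-1)\mathbf 1_{\{f-1>H\}}.$$
The three parts have disjoint supports. Thus $D_a=\mathbb E\varphi(1+a)$ and $D_g=\mathbb E\varphi(1+g)$ satisfy $D_a+D_g\le D$.

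From $\varphi''(v)=1/v$ we get
$$\|a\|_2^2\le2(1+\tau)D_a,\qquad \|b\|_2^2\le2(1+H)D.$$
By convexity, $\varphi(1+x)\ge\tau|x|/3$ for $|x|\ge\tau$. Hence
$$|\mathbb Ea|=|\mathbb E(b+g)|\le3D/\tau,\qquad P^n(b\ne0)\le3D/\tau^2.$$
Finally, $\varphi(1+x)\ge x\log x-x$ for $x>0$, so
$$\mathbb E[g\log g]\le D_g+\mathbb Eg,\qquad \mathbb Eg\le\frac D{\log H-1}.$$

Since $1+a+b\ge0$, Lemma 1 applies with $(x,y,z)=(T_ia,T_ib,T_ig)$. We bound the weighted expectations of its terms in turn. By (5), the small part contributes at most
$$(\lambda_w+7\tau)D_a+14D^2/\tau^2.$$
By (2) and Hölder's inequality, $\|T_ib\|_2^2\le\|b\|_2^2\,P^n(b\ne0)^{2/\nu-1}$. The moderate part therefore contributes at most
$$\frac{6(1+H)}\tau\Big(\frac{3D}{\tau^2}\Big)^{2/\nu-1}D.$$
By Lemma 4, with $\tau$ in place of $\kappa$, the tall part contributes at most
$$(\mu_w+\tau)D_g+\frac{(C+4)D}{\log H-1}.$$

The constant $C$ does not depend on $H$. Choose $H$ so that the last term is at most $\kappa D/4$. Then choose $\epsilon_0$ so that the two terms of higher order in $D$ sum to at most $\kappa D/4$. The remaining terms sum to at most $(\max\{\lambda_w,\mu_w\}+\kappa/2)D$. ∎

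### B. Proof of Theorem 2

Let $\delta<1$ and $\gamma=\frac1n\log\frac1\delta$.

*Upper bound.* Suppose $D^{(\alpha)}(Q)\le\delta$, so that also $D(Q)\le\delta$. If $\alpha>1$, then
$$\mathbb E[f^\alpha-1-\alpha(f-1)]\le e^{(\alpha-1)\delta}-1.$$
The integrand is nonnegative, and on $\{f>2\}$ it is at least a positive constant times $f^\alpha$. If $\alpha=1$, the same is true of $\varphi(f)$. In both cases $\mathbb E[f^\alpha\mathbf 1_{\{f>2\}}]\le A\delta=Ae^{-n\gamma}$, where $A$ depends only on $\alpha$.

Take $w$ attaining (4), apply Lemma 5 to each $P_{X^n|U=u}$, and average over $u$. This gives $\eta_n(\alpha,\delta)\le\Psi(\alpha,\gamma)+\kappa$ for all $n$ and all $\delta\le\epsilon_0$.

*Lower bound.* We first realize each point $r$ of $\Lambda\cup\Gamma(\alpha,\gamma)$, up to a uniformly small error, by one distribution in the ball. For $r\in\Lambda$, use the density $1+\epsilon a(x_1)$ with $\epsilon\to0$. The zero vector can be ignored, since every point of $\Lambda$ dominates it.

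Let a nonzero $r\in\Gamma(\alpha,\gamma)$ come from $Q$. Put
$$N=nD(Q)>\log\frac1\delta,\qquad t=N^{2/3},\qquad h_0=\frac{N-\log(1/\delta)}\alpha.$$
Then $r_i=[1-n\mathcal L_i(Q)/h_0]^+$. Since some $r_i$ is positive, (1) gives $h_0\ge(1-s)N$. For small $\delta$, we may therefore apply Lemma 2 with $h=h_0-3t$.

The resulting spike satisfies
$$\max\{\mathbb Eg,\mathbb Eg^\alpha\}\le pe^{(\alpha-1)(h+2t)}\le\delta e^{-3t}.$$
For $\alpha>1$, we have $(1+z)^\alpha\le1+C_\alpha(z+z^\alpha)$ for $z\ge0$, so $D^{(\alpha)}(\widehat Q)=O(\delta e^{-3t})$. For $\alpha=1$, Lemma 2 gives $D(\widehat Q)\le\delta e^{-3t}(N+Ct)$. Thus $\widehat Q$ lies in the ball once $\delta$ is small, uniformly in $n$ and $Q$. By Lemma 2 again,
$$\frac{D_i(\widehat Q)}{D(\widehat Q)}\ge r_i-O(t/h_0)\ge r_i-O\big((\log(1/\delta))^{-1/3}\big).$$

It remains to take convex combinations. Let $\widehat Q_1,\dots,\widehat Q_J\ne P^n$ lie in the ball, with densities $f_j$, and let $\beta_j$ be convex weights. Give the symbol $j$ probability $\xi\beta_j/D(\widehat Q_j)$ and conditional distribution $\widehat Q_j$. Give the remaining probability to a symbol $0$, with density
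$$f_0=1-\sum_{j\ge1}\frac{P_U(j)}{P_U(0)}(f_j-1).$$
The marginal of $X^n$ is then $P^n$. Let $\xi\to0$ with everything else fixed. We have $f_0=1+O(\xi)$, so this distribution also lies in the ball, and
$$I(U;X^n)=\xi+O(\xi^2),\qquad I(U;Y_i^n)\ge\xi\sum_j\beta_j\frac{D_i(\widehat Q_j)}{D(\widehat Q_j)}.$$
Hence $\eta_n(\alpha,\delta)\ge\Psi(\alpha,\gamma)-O((\log(1/\delta))^{-1/3})$, uniformly in $n$. ∎

### C. Proof of Theorem 3

*Upper bounds.* Fix a finite $\alpha\in(1,\theta)$. Eventually $\delta\le\pi^\alpha$. Each conditional density then satisfies
$$f\le1/\pi,\qquad \mathbb E\varphi(f)\le\delta/\pi\le\delta^{1-1/\alpha}\to0.$$
It follows that
$$\mathbb E[f^\alpha\mathbf 1_{\{f>2\}}]\le\pi^{1-\alpha}\,\mathbb E[f\mathbf 1_{\{f>2\}}]=O(\delta/\pi^\alpha)=O(1).$$
Lemma 5 with $\gamma=0$, together with (4), gives $\limsup\sup_nF_n/\delta\le\Psi(\alpha,0)$. Now let $\alpha\uparrow\theta$. The function $\Psi(\cdot,0)$ is $1$-Lipschitz and eventually equals $\lambda$, so the bound tends to $\Psi(\theta,0)$.

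We also have $F_n/\delta\le\eta_n(1,\delta^{1-1/\alpha})$. If $n=o(\log(1/\delta))$, the corresponding $\gamma$ in Theorem 2 tends to infinity. The set $\Gamma(1,\gamma)$ is then eventually empty, so $\limsup F_n/\delta\le\lambda$.

*Lower bound.* Fix a finite convex combination $r=\sum_j\beta_jr^{(j)}$ of points of $\Lambda\cup\Gamma(\theta,0)$, with all $\beta_j>0$. Use only $\Lambda$ if $\theta=\infty$. Fix $\kappa\in(0,1)$, and put $\epsilon=(1-\kappa)\delta/\pi$, which tends to $0$.

We give one least likely message a density $f$, and all other messages the density
$$\bar f=1-\frac\pi{1-\pi}(f-1).$$
This is valid if $0\le f\le1/\pi$, and it preserves the marginal $P^n$. We take $f=1+\sum_j(f_j-1)$, where the densities $f_j$ depend on disjoint blocks of letters.

If $r^{(j)}\in\Lambda$ comes from $a_j$, its block is one letter, and
$$f_j=1+\sqrt{2\beta_j(1-\pi)\epsilon}\;a_j.$$
When $\theta=\infty$, all blocks are of this kind and $f\to1$ uniformly. Taylor expansion gives $I(U;X^n)=\pi\epsilon(1+o(1))$ and $I(U;Y_i^n)=\pi\epsilon(r_i+o(1))$.

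Now let $\theta<\infty$, so that $m=\log(1/\pi)\to\infty$. If $r^{(j)}\in\Gamma(\theta,0)$ comes from $Q_j$, put
$$p_j=\frac{\beta_j\epsilon}m,\qquad n_j=\Big\lfloor\frac{\log(1/p_j)+m-m^{3/4}}{D(Q_j)}\Big\rfloor,\qquad h_j=n_jD(Q_j)-\log\frac1{p_j}.$$
Then $n_jD(Q_j)=(\theta+o(1))m$ and $h_j=m-m^{3/4}+O(1)$. Let $f_j=1-p_j+g_j$ be the spike of Lemma 2 with these parameters. Its height satisfies
$$g_j\le\exp\big(m-m^{3/4}+O(m^{2/3})\big)=o(1/\pi).$$
Hence $0\le f\le1/\pi$ eventually. The total blocklength is $O(\log(1/\delta))$.

To bound the input information, write $f=1+a-p+g$. Here $a$ collects the quadratic blocks, $g=\sum g_j$ and $p=\sum p_j$. For every fixed $\tau\in(0,\frac12]$, Lemma 1 eventually gives
$$\mathbb E\varphi(f)\le(1+4\tau)\frac{\|a\|_2^2}2+\frac{3p^2}\tau+p(m+2)\le\big(1+4\tau+o(1)\big)\epsilon.$$
The other messages cost at most
$$(1-\pi)\,\mathbb E(\bar f-1)^2\le2\pi^2\big(\|a\|_2^2+\mathbb Eg^2\big)\le2\pi^2(2\epsilon+p/\pi)=o(\pi\epsilon).$$
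Since $\tau$ is arbitrary, $I(U;X^n)\le\pi\epsilon(1+o(1))$.

For the outputs, note that the marginal of $f$ on block $j$ is $f_j$. Divergence from a product distribution is at least the sum of the marginal divergences. Lemma 2 for the spikes, and Taylor expansion for the other blocks, give
$$I(U;Y_i^n)\ge\pi\sum_j\mathbb E\varphi(T_if_j)\ge\pi\epsilon\Big(\sum_j\beta_jr_i^{(j)}-o(1)\Big).$$

In both cases, $\pi\epsilon=(1-\kappa)\delta$. The budget is therefore eventually met, and $\liminf\sup_nF_n/\delta\ge(1-\kappa)\min_ir_i$. Let $\kappa\to0$ and optimize over $r$. ∎

This construction can also meet the additional assumptions of [2]. Take $k=1$ and $2<\theta<\infty$, and use a single spike. The per-letter budget $\delta/n$ is $o(1/n)$. Each conditional distribution is within unweighted squared Euclidean distance $2p^2\le2(\delta/\pi)^2=o(\delta)$ of $P^n$. The efficiency can nevertheless approach $1-\theta(1-s)$, which is arbitrarily close to $1$ for suitable channels in the example of Section III.

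## V. Conclusion

In linear information coupling, the limits of small perturbation and large blocklength need not commute. For finite channels with maximal correlations below one, we have computed the difference exactly. The efficiency remains single-letter, but it involves the K-L divergences of spikes as well as singular values, and achieving it can require non-product inputs of unbounded length. For one receiver and Rényi neighborhoods of order $\alpha\in[1,\infty)$, the quadratic value is correct uniformly in the blocklength precisely when $\alpha(1-s)\ge1-\sigma^2$.
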